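# Hierarchical Bayesian models and sparsity: a short proof of the IAS convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative alternating sequential (IAS) algorithm computes the maximum *a posteriori* (MAP) estimate for a linear inverse problem with Gaussian noise, a conditionally Gaussian prior, and Gamma hyperpriors of shape $\beta>3/2$. Calvetti, Somersalo and Strang proved that, with exact updates and for any forward matrix, the unknown converges linearly in the Mahalanobis norm at the MAP estimate. They also proved that the error in the variances outside the support of the estimate is quadratic in the total error of the previous step. We give a short, self-contained proof of this theorem, including the global convergence on which it relies. Subtracting two normal equations shows that each step reduces the error by a fixed factor in the norm defined by the *current* variances, and both convergence and the two rates follow from this inequality. The same argument gives a contraction factor for the energy error that depends only on $\beta$ and the norm of the whitened data.

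Keywords: convergence rate, Bayesian hypermodel, iteratively reweighted least squares, sparse recovery

## 1. Introduction

Suppose that a vector $x\in\mathbb R^n$, believed to be nearly sparse, is to be estimated from a noisy observation $b$ of $\mathsf Ax$, where $\mathsf A\in\mathbb R^{m\times n}$. One way to express this belief is to give each component a Gaussian prior with an unknown variance $\theta_j$, and each variance a Gamma hyperprior with shape $\beta=3/2+\eta$, $\eta>0$. The IAS algorithm finds the MAP estimate $(\widehat x,\widehat\theta)$ by alternating a least squares solve for $x$ with an explicit update of $\theta$.

Convergence of the algorithm was established in [2]. The rate is the main result of Calvetti, Somersalo and Strang [3, theorem 4.2]: for every $\mathsf A$, the iterates converge linearly in the Mahalanobis norm at $\widehat\theta$, and the variances outside the support of $\widehat x$ converge quadratically. Their proof takes convergence from [2], approximates the energy by a quadratic model in $2n$ variables, bounds the remainder in each half step, and multiplies error propagation matrices formed from the blocks of the Hessian. Sanz-Alonso and Waniorek [11] extended the linear rate to group sparsity and to tight frames.

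The algorithm is also an instance of half-quadratic minimization [8], for which root-convergence factors were derived in [10]. The related lagged diffusivity iteration was analyzed in [4, 7]. For the Kačanov iteration, which has the same structure, a contraction of the energy error was proved in [6, 9] by comparing the current weights with a lower bound on the curvature of the energy.

In this article we measure the error in the norm given by the current variances. In this norm, the Cauchy–Schwarz inequality shows that every step, however far from the minimizer, reduces the error by a fixed factor $q<1$. This one estimate replaces both the global convergence theorem and the local analysis. The resulting proof needs no Hessian of the energy, Taylor remainder, eigenvalue estimate or strict convexity, and it invokes no earlier result on the algorithm.

Testing an optimality condition against the error in the current weighted norm is a known device. It is used by Daubechies, DeVore, Fornasier and Güntürk [5] to obtain a local rate for basis pursuit under a null space property. The observation added here, which we have not found in the literature, is that for the IAS update it gives a global inequality with no condition on $\mathsf A$, and that this inequality also forces convergence.

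Section 2 sets up the model. Section 3, which is independent of the later sections, rederives the $\ell_1$ limit of [3]. Section 4 contains the proof of the main theorem, followed by the global rate for the energy. Section 5 gives an example that shows in which sense the convergence is quadratic.

## 2. Hierarchical Bayesian model

Let $\mathbb R^n_+$ be the set of vectors with positive entries. For $\theta\in\mathbb R^n_+$ write

$$\mathsf D_\theta=\operatorname{diag}(\theta),\qquad \|v\|_\theta^2=v^{\mathsf T}\mathsf D_\theta^{-1}v=\sum_{j=1}^n\frac{v_j^2}{\theta_j}.$$

The Euclidean norm is denoted by $\|\cdot\|$.

As in [3], we whiten the noise and remove the scale parameters $\theta_j^*$ of the hyperprior by the substitutions $x_j\to x_j/\sqrt{\theta_j^*}$, $\theta_j\to\theta_j/\theta_j^*$ and $\mathsf A\to\mathsf A\mathsf D_{\theta^*}^{1/2}$. These preserve the algorithm, the support of $x$ and the norm $\|x\|_\theta$, so no generality is lost. A MAP estimate is then a minimizer over $\mathbb R^n\times\mathbb R^n_+$ of

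$$E(x,\theta)=\frac12\|b-\mathsf Ax\|^2+\frac12\|x\|_\theta^2+\sum_{j=1}^n(\theta_j-\eta\log\theta_j).\tag{1}$$

Throughout, $\mathsf A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $\eta>0$ are arbitrary.

### 2.1. The IAS algorithm

Starting from any $\theta^0\in\mathbb R^n_+$, the algorithm minimizes $E$ exactly, first in $x$ and then in $\theta$. Setting the partial gradients to zero gives

$$\mathsf H_kx^{k+1}=\mathsf A^{\mathsf T}b,\qquad \mathsf H_k=\mathsf A^{\mathsf T}\mathsf A+\mathsf D_{\theta^k}^{-1},\tag{2}$$

$$\theta_j^{k+1}=f(x_j^{k+1}),\qquad f(t)=\frac\eta2+\sqrt{\frac{\eta^2}4+\frac{t^2}2}.\tag{3}$$

We use three properties of $f$:

$$f(t)\geqslant f(0)=\eta,\qquad f(t)\big(f(t)-\eta\big)=\frac{t^2}2,\qquad |f(t)-f(s)|\leqslant\frac{|t-s|}{\sqrt2}.\tag{4}$$

The last is the triangle inequality for the plane vectors $(\eta/2,t/\sqrt2)$ and $(\eta/2,s/\sqrt2)$.

Since $s-\eta\log s\to\infty$ both as $s\to0+$ and as $s\to\infty$, the sublevel sets of $E$ are compact, and a minimizer exists. Fix one, $(\widehat x,\widehat\theta)$; uniqueness will be proved in section 4. It minimizes $E$ in each variable separately, so

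$$u:=\mathsf D_{\widehat\theta}^{-1}\widehat x=\mathsf A^{\mathsf T}(b-\mathsf A\widehat x),\qquad\widehat\theta_j=f(\widehat x_j).\tag{5}$$

By the identity in (4),

$$u_j^2=2\Big(1-\frac{\eta}{\widehat\theta_j}\Big)\leqslant2q^2,\qquad\text{where}\quad q=\Big(1-\frac\eta{\max_j\widehat\theta_j}\Big)^{1/2}<1.\tag{6}$$

## 3. Shape parameter and sparsity

Relations (5) and (6) already imply the $\ell_1$ limit [3, theorem 3.7], with an explicit bound. The proof is the usual duality gap estimate for barrier methods [1, section 11.2]. A different quantitative comparison with the $\ell_1$ penalty is given in [11, lemma 3.3]. Write $x_\eta=\widehat x$ and

$$F_0(x)=\frac12\|b-\mathsf Ax\|^2+\sqrt2\,\|x\|_1.$$

**Theorem 3.1.** *For every $\eta>0$ we have $F_0(x_\eta)\leqslant\min F_0+n\eta$. If $F_0$ has a unique minimizer $x_0$, then $x_\eta\to x_0$ as $\eta\to0+$.*

**Proof.** For any $x$, (5) and (6) give

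$$\frac12\|b-\mathsf Ax\|^2\geqslant\frac12\|b-\mathsf A\widehat x\|^2-u^{\mathsf T}(x-\widehat x),\qquad\sqrt2\,\|x\|_1\geqslant u^{\mathsf T}x.$$

By the arithmetic–geometric mean inequality and (4),

$$\sqrt2\,|\widehat x_j|\leqslant\frac{\widehat x_j^2}{2\widehat\theta_j}+\widehat\theta_j=u_j\widehat x_j+\eta.$$

Therefore $F_0(x)\geqslant\frac12\|b-\mathsf A\widehat x\|^2+u^{\mathsf T}\widehat x\geqslant F_0(\widehat x)-n\eta$. As $F_0$ is continuous and coercive, $x_\eta$ stays bounded when $\eta\to0+$, and each of its accumulation points minimizes $F_0$. □

## 4. Convergence rate

Denote the errors and the energy gap by

$$e^k=x^k-\widehat x,\qquad d^k=\theta^k-\widehat\theta,\qquad\Delta_k=E(x^k,\theta^k)-E(\widehat x,\widehat\theta)\geqslant0.$$

Products of vectors are taken componentwise. We begin with the estimate for a single step.

**Lemma 4.1.** *For every $k\geqslant1$,*

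$$\|e^{k+1}\|_{\theta^k}\leqslant\sqrt2\,q\,\|d^k\|_{\theta^k}\leqslant q\,\|e^k\|_{\theta^k}.\tag{7}$$

**Proof.** By (5), $\mathsf A^{\mathsf T}b=(\mathsf A^{\mathsf T}\mathsf A+\mathsf D_{\widehat\theta}^{-1})\widehat x$. Subtracting $\mathsf H_k\widehat x$ from both sides of (2) thus gives

$$\mathsf H_ke^{k+1}=\big(\mathsf D_{\widehat\theta}^{-1}-\mathsf D_{\theta^k}^{-1}\big)\widehat x=\mathsf D_{\theta^k}^{-1}(u\,d^k).\tag{8}$$

Take the inner product with $e^{k+1}$ and apply the Cauchy–Schwarz inequality:

$$\|e^{k+1}\|_{\theta^k}^2\leqslant(e^{k+1})^{\mathsf T}\mathsf H_ke^{k+1}\leqslant\|e^{k+1}\|_{\theta^k}\,\|u\,d^k\|_{\theta^k}.\tag{9}$$

Now $|u_j|\leqslant\sqrt2\,q$ by (6), and $|d_j^k|\leqslant|e_j^k|/\sqrt2$ by (4). □

The norm in (7) changes with $k$, so the inequality cannot simply be iterated. It does show that each step is at least a fixed fraction of the current error, and the descent of the energy limits the size of the steps. This leads to the main theorem, which contains theorem 4.2 of [3].

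**Theorem 4.2.** *Let $\mathsf A$, $b$, $\eta>0$ and $\theta^0\in\mathbb R_+^n$ be arbitrary. The energy (1) has a unique minimizer $(\widehat x,\widehat\theta)$, and the iterates (2), (3) converge to it. Let $S=\operatorname{supp}(\widehat x)$ and $\rho_k=1+\|d^k\|_\infty/\eta$, so that $\rho_k\to1$. Then, for every $k\geqslant1$,*

$$\|x^{k+1}-\widehat x\|_{\widehat\theta}\leqslant q\rho_k\,\|x^k-\widehat x\|_{\widehat\theta},\tag{10}$$

$$\sum_{j\notin S}|\theta_j^{k+1}-\widehat\theta_j|\leqslant q^2\rho_k^2\,\|\theta^k-\widehat\theta\|_{\widehat\theta}^2,\tag{11}$$

*with $q<1$ given by (6). Thus $x^k$ converges at least linearly in the Mahalanobis norm at the MAP estimate, and the error in $\theta$ outside the support is quadratic in the total error of the previous step.*

**Proof.** *Convergence.* Let $p^k=x^k-x^{k+1}=e^k-e^{k+1}$. The function $E(\cdot,\theta^k)$ is a quadratic with matrix $\mathsf H_k$ and minimizer $x^{k+1}$, and the update of $\theta$ does not increase $E$. Together with (7) and the triangle inequality, this gives

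$$\Delta_k-\Delta_{k+1}\geqslant\frac12(p^k)^{\mathsf T}\mathsf H_kp^k\geqslant\frac12\|e^k-e^{k+1}\|_{\theta^k}^2\geqslant\frac{(1-q)^2}2\|e^k\|_{\theta^k}^2.\tag{12}$$

The left side is summable over $k$, so $\|e^k\|_{\theta^k}\to0$. By (4), $\theta_j^k\leqslant\widehat\theta_j+|e_j^k|$, and hence

$$\frac{|e_j^k|^2}{\widehat\theta_j+|e_j^k|}\leqslant\|e^k\|_{\theta^k}^2\to0.$$

It follows that $e^k\to0$, and then $d^k\to0$ by (4). The same sequence converges to whichever minimizer was fixed in section 2.1, so the minimizer is unique.

*Linear rate.* Since $\theta_j^k\geqslant\eta$ and $\widehat\theta_j\geqslant\eta$, both $\theta_j^k/\widehat\theta_j$ and $\widehat\theta_j/\theta_j^k$ are at most $\rho_k$. Each of the norms $\|\cdot\|_{\theta^k}$ and $\|\cdot\|_{\widehat\theta}$ is therefore at most $\sqrt{\rho_k}$ times the other. From (7) and (4) we obtain

$$\|e^{k+1}\|_{\widehat\theta}\leqslant\sqrt2\,q\rho_k\|d^k\|_{\widehat\theta}\leqslant q\rho_k\|e^k\|_{\widehat\theta},\tag{13}$$

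which proves (10).

*Quadratic rate.* If $j\notin S$, then $\widehat x_j=0$ and $\widehat\theta_j=\eta$, so (4) gives

$$0\leqslant d_j^{k+1}=\frac{(e_j^{k+1})^2}{2\theta_j^{k+1}}\leqslant\frac{(e_j^{k+1})^2}{2\widehat\theta_j}.\tag{14}$$

Summing over $j\notin S$ and applying the first inequality in (13) proves (11). □

**Remark 4.3.** Since $\rho_k=1+O(\|e^k\|)$, the right side of (10) is $q\|e^k\|_{\widehat\theta}+O(\|e^k\|^2)$, which is the form of estimate (20) in [3]. The sharper constant implicit in the matrix computation of [3] also follows. By the mean value theorem, $d_j^k=f'(\xi_j^k)e_j^k$ for some $\xi_j^k$ between $x_j^k$ and $\widehat x_j$. Using this in (9) replaces $q$ in (10) by $\max_j|u_jf'(\xi_j^k)|$. As $f$ is smooth and $f'(t)=t/(2f(t)-\eta)$, this factor equals

$$\mu+O(\|e^k\|),\qquad\mu=\max_j\frac{\widehat x_j^2}{\widehat x_j^2+\eta\widehat\theta_j}<1.$$

The proof of the main theorem is complete. We close the section with a further consequence of (9). Bounding the energy gap by convexity and comparing it with the descent follows [6, 9]. Here (9) takes the place of their curvature estimate, which makes the factor independent of the iterates.

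**Theorem 4.4.** *Under the assumptions of theorem 4.2, for every $k\geqslant1$,*

$$\Delta_{k+1}\leqslant\frac{1+q}2\,\Delta_k\leqslant\Big(1-\frac{2\eta}{\|b\|^2+8\eta}\Big)\Delta_k.$$

**Proof.** Write $|v|_k^2=v^{\mathsf T}\mathsf H_kv\geqslant\|v\|_{\theta^k}^2$. By (9), (6) and (4), $|e^{k+1}|_k\leqslant q|e^k|_k$, and so $|p^k|_k\geqslant(1-q)|e^k|_k$.

The energy is convex, because $t^2/s=\sup_w(2wt-w^2s)$ for $s>0$. At $(x^k,\theta^k)$, its gradient in $\theta$ vanishes, and its gradient in $x$ is $\mathsf H_kx^k-\mathsf A^{\mathsf T}b=\mathsf H_kp^k$. Using the first inequality in (12), we find

$$\Delta_k\leqslant(p^k)^{\mathsf T}\mathsf H_ke^k\leqslant\frac{|p^k|_k^2}{1-q}\leqslant\frac2{1-q}(\Delta_k-\Delta_{k+1}),$$

which rearranges to the first claim. For the second, (4) and (5) give

$$2\sum_{j=1}^n(\widehat\theta_j-\eta)=u^{\mathsf T}\widehat x=(\mathsf A\widehat x)^{\mathsf T}(b-\mathsf A\widehat x)\leqslant\frac{\|b\|^2}4.$$

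Hence $\max_j\widehat\theta_j\leqslant\eta+\|b\|^2/8$, and

$$\frac{1-q}2\geqslant\frac{1-q^2}4=\frac{\eta}{4\max_j\widehat\theta_j}\geqslant\frac{2\eta}{\|b\|^2+8\eta}.\qquad\square$$

## 5. A computed example

The right side of (11) contains the error in all components of $\theta$. This is also the meaning of quadratic convergence in the proof in [3], where the remainder is of second order in the full error. The following example shows that the error outside the support need not be quadratic in its own previous value. Let

$$\eta=1,\qquad\mathsf A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}3\\-1\end{bmatrix}.$$

The vectors $\widehat x=(2,0)$ and $\widehat\theta=(2,1)$ satisfy (5) with $u=(1,0)$, so by convexity they form the minimizer, and $S=\{1\}$. Solving (8), which is valid also for $k=0$, gives

$$e_1^{k+1}=\frac{d_1^k}{1+(1-c_k)\theta_1^k},\qquad e_2^{k+1}=-c_ke_1^{k+1},\qquad c_k=\frac1{2+1/\theta_2^k}.$$

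If $\theta_1^0>2$, then $e_1^k>0$ and $d_1^k>0$ for all $k\geqslant1$, by induction. Since $c_k\to1/3$ and $d_1^k/e_1^k\to f'(2)=2/3$, we have $e_1^{k+1}/e_1^k\to2/7$. By (14),

$$\frac{\theta_2^{k+1}-\widehat\theta_2}{\theta_2^k-\widehat\theta_2}\to\frac4{49}.$$

The variance outside the support thus converges geometrically, with the square of the ratio for the full error. In particular, the right side of (11) cannot in general be replaced by a constant times the squared error outside $S$.

## 6. Conclusions

For $\eta>0$ and exact updates, the IAS convergence theorem rests on the identity (8) and two scalar bounds, $|u_j|\leqslant\sqrt2\,q$ and $|f'|\leqslant1/\sqrt2$, whose product is the contraction factor. Descent of the energy turns the resulting inequality into global convergence, and a change of norm gives the linear rate. The quadratic rate outside the support is then read off from the equation defining the variance update. The forward matrix enters the one-step estimate only through $\mathsf A^{\mathsf T}\mathsf A\succeq0$, which explains why no condition on it is needed. Inexact least squares solves and nonconvex hyperpriors are not covered by this analysis.
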